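# The Communication Cost of Heterogeneity:

Claude

*Autonomous unpublished manuscript*

# A Near-Optimal Dual Method for Every Network and Every Gradient Covariance

## Abstract

Accelerated dual methods solve smooth, strongly convex decentralized problems in $\widetilde{\mathcal O}(\sqrt{\kappa/p})$ rounds, where $\kappa$ is the local condition number and $p$ the spectral gap. This is a worst case over all arrangements of the data. We determine how the cost depends on the arrangement. Let $\Sigma$ bound the Gram matrix of the local gradients at the optimum. For every network, every $\Sigma$, every node and every number of rounds, an explicit convex program gives the minimax distance to the optimum. The upper and lower bounds match up to logarithmic factors in the rounds and universal constants in $\kappa$ and the error. The upper bound is attained by a restarted accelerated dual method that knows $\Sigma$, takes sufficiently many local steps, and may send long messages. The lower bound holds, in high dimension, for all randomized first-order algorithms with any fixed number of local steps. A gossip version needs only a bound on the diagonal of $\Sigma$. Up to logarithmic factors, its error after $T$ rounds depends only on the heterogeneity at graph frequencies below $\kappa/T^2$, even for non-quadratic objectives. On vertex- and edge-transitive networks, this guarantee is near-optimal for every power spectrum once $\kappa$ exceeds a universal constant.

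## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x):=\frac1M\sum_{m=1}^M F_m(x),\tag{1}$$

where client $m$ is a node of a network and can evaluate only its own $L$-smooth, $\mu$-strongly convex function $F_m$. Write $\kappa=L/\mu$, and let $x^*$ be the minimizer.

Accelerated ascent on the dual of (1) needs $\widetilde{\mathcal O}(\sqrt{\kappa/p})$ communication rounds, and some instances require that many (Scaman et al., 2017). Yang et al. (2026) showed that the method, which they call Local ADA, keeps this complexity when its dual gradients come from sufficiently many local stochastic steps.

The hard instance places two conflicting groups of clients at opposite ends of the network. Other arrangements can be much easier. If all the gradients $\nabla F_m(x^*)$ vanish, each client finds $x^*$ alone. If they are large but cancel among neighbors, one hopes that short-range communication suffices. The usual measure of heterogeneity, $\frac1M\sum_m\|\nabla F_m(x^*)\|^2$, cannot distinguish this case from the worst one.

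This leads to the following question:

> *Given a network and the pattern in which the clients disagree at the optimum, what accuracy can be reached in $T$ rounds? Does a dual method with local updates reach it?*

### 1.1. Our Contributions

We describe the disagreement by a matrix $\Sigma$ that dominates the (expected) Gram matrix of the vectors $\nabla F_m(x^*)$. We assume no similarity between the local functions away from $x^*$.

**A characterization on every network.** We define a quantity $\mathcal E$ by a convex program over client weights and edge weights. A restarted dual method that knows $\Sigma$ reaches distance $\mathcal O(\sqrt{\mathcal E}/\mu)$, given enough local steps and unrestricted messages (Theorem 2.5). In high dimension, no randomized first-order method does better (Theorem 2.6). The two statements differ by logarithmic factors in the rounds and by constants in $\kappa$ and the error.

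**A frequency cutoff for gossip.** Consider heterogeneity along an eigenvector of $I-W$ with eigenvalue $\omega$, where $W$ is the gossip matrix. After $\widetilde{\mathcal O}(T)$ gossip rounds, its contribution to the squared error is damped by $1/(1+T^2\omega)$. It is removed altogether if $\omega\gtrsim\kappa/T^2$, up to logarithmic factors (Theorem 2.8). This holds although nonlinear gradients mix the frequencies. On rings, tori and other vertex- and edge-transitive graphs, the one gossip method is near-optimal for all power spectra at once (Corollary 2.9). Table 1 lists consequences.

**A lower-bound construction for arbitrary patterns.** The classical hard instance splits a chain between two distant groups, so it realizes one particular pattern. We turn any feasible point of the dual of our convex program into a hard instance. Its coordinates reach the nodes at times drawn from a Gaussian field on the graph.

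*Table 1.* Rounds needed to reach distance $\eta\varsigma/\mu$ on a torus of fixed dimension $d$, where $\Sigma_{mm}=\varsigma^2$. Each entry is both an upper and a lower bound, up to logarithmic factors, for the worst instance with the stated $\Sigma$. We assume enough local steps, $\kappa$ above a constant and $\eta$ below a constant. "Uncorrelated" means $\Sigma\propto I-\mathbf 1\mathbf 1^\top/M$. On the torus, $p^{-1/2}\asymp M^{1/d}$.

| Heterogeneity | Communication complexity |
|---|---|
| Lowest frequency (worst case) | $M^{1/d}\min\{\eta^{-1},\sqrt\kappa\}$ |
| A single frequency $\omega$ | $\omega^{-1/2}\min\{\eta^{-1},\sqrt\kappa\}$ |
| Uncorrelated, $d=1$ | $\min\{\eta^{-2},\ \sqrt M\,\eta^{-1},\ M\sqrt\kappa\}$ |
| Uncorrelated, $d=2$ | $\min\{\eta^{-1},\ \sqrt{M\kappa}\}$ |
| Uncorrelated, $d\ge3$ | $\min\{\eta^{-1},\ \kappa^{\frac12-\frac1d}\eta^{-2/d},\ M^{1/d}\sqrt\kappa\}$ |

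### 1.2. Related Work

**Distributed optimization.** Worst-case lower bounds on communication are due to Arjevani & Shamir (2015) and Scaman et al. (2017). Recent stochastic methods combine accelerated communication with good sample complexity (Sun & Yuan, 2026; Kluger et al., 2026). Hessian similarity also reduces communication (Tian et al., 2022), but it is a condition at all points and we do not assume it.

**Heterogeneity and topology.** Scalar bounds on the gradients at the optimum are studied by Koloskova et al. (2020), Woodworth et al. (2020) and Patel et al. (2024). The last work shows that a common minimizer does not make merely convex problems easy. Local strong convexity is therefore essential here. Dandi et al. (2022) and Le Bars et al. (2023) measure heterogeneity over neighborhoods and use it to choose mixing weights. Neglia et al. (2020), Vogels et al. (2022) and Takezawa et al. (2026) use the full spectrum of $W$. These topology-aware results analyze decentralized (stochastic) gradient descent. We know of no earlier matching bounds over all algorithms for a prescribed graph and a prescribed $\Sigma$.

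**Dual algorithms and inexact gradients.** The closest upper bounds are those stated in terms of the norm of the dual solution (Uribe et al., 2020; Lan et al., 2020). They already give the factor $1/(T^2\omega)$, but not the cutoff at $\kappa/T^2$. Our subproblem resembles those of penalty methods (Li et al., 2020) and of the proximal method of multipliers (Rockafellar, 1976). We solve it using the inexact accelerated analysis of Yang et al. (2026).

**Oracle lower bounds.** We use several standard devices: maxima of affine functions (Nemirovski & Yudin, 1983), smoothing (Guzmán & Nemirovski, 2015), a norm term that neutralizes distant queries (Diakonikolas & Guzmán, 2019), and random rotations (Woodworth & Srebro, 2016).

## 2. Decentralized Optimization

**Notations.** Local vectors are stacked as rows, and $\nabla\mathbf F(X)$ has rows $\nabla F_m(x_m)$. For $A\succeq0$, put $\|X\|_A^2=\operatorname{tr}(X^\top AX)$. The positive part of a symmetric matrix $Y$ is $[Y]_+$. The network is a connected graph on $V=\{1,\dots,M\}$ with $M\ge2$. The set of nodes within distance $r$ of $o$ is $B(o,r)$.

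**Assumption 2.1.** Every $F_m$ is $L$-smooth and $\mu$-strongly convex. Client $m$ can draw unbiased estimates of $\nabla F_m$ with variance at most $\sigma^2$.

**Assumption 2.2.** A matrix $\Sigma\succeq0$ with $\Sigma\mathbf 1=0$ satisfies

$$\big(\mathbb E\langle\nabla F_u(x^*),\nabla F_v(x^*)\rangle\big)_{u,v\in V}\preceq\Sigma .$$

The expectation is over the instance, which may be deterministic. We write $\varsigma^2=\max_m\Sigma_{mm}$.

For example, assign a fixed family of functions to the nodes uniformly at random. Then the assumption holds with $\Sigma=\frac{M\varsigma^2}{M-1}(I-\mathbf 1\mathbf 1^\top/M)$ and $\varsigma^2=\frac1M\sum_m\|\nabla F_m(x^*)\|^2$.

A *$(T,K)$-algorithm* uses $T$ rounds, in each of which neighbors exchange arbitrary messages. At each time $t=0,\dots,T$, meaning after $t$ rounds, every node makes at most $K$ adaptive first-order queries to its own function. The nodes may share randomness, and they may know the graph, $\mu$, $L$ and $\Sigma$.

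Let $g_m\in\mathbb R^M$ be row $m$ of $\Sigma^{1/2}$. Note that $\sum_mg_m=0$.

**Definition 2.3.** Let $U\subseteq V$ be nonempty, and let $G$ have rows $(g_m)_{m\in U}$. For $T\ge1$ and $k>0$, define

$$\mathcal E_U(T,k)=\inf_{\alpha,c}\ \operatorname{tr}\Big[G^\top\Big(AH_c^{-1}A-\frac Ak\Big)G\Big]_+ .\tag{2}$$

Here $A=\operatorname{diag}(\alpha)$ for a probability vector $\alpha$ on $U$. The vector $c$ puts positive weights of total mass one on the nodes and edges of the subgraph induced by $U$, and

$$H_c=\operatorname{diag}(c_m)+T^2\sum_{uv}c_{uv}(e_u-e_v)(e_u-e_v)^\top .$$

We abbreviate $\mathcal E_o(T,k)=\mathcal E_{B(o,T)}(T,k)$.

The weights $\alpha$ select a coalition of clients. The first term in (2) is the electrical energy needed to cancel the coalition's gradients through the network. The second term is the part of that energy that smoothness lets the algorithm remove by restarting.

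### 2.1. Filtered Local Accelerated Dual Ascent

In this subsection and in the proofs we divide all functions by $\mu$, so that $\mu=1$ and $L=\kappa$.

**Definition 2.4.** A *design* on $U$ with parameter $T\ge1$ consists of matrices $(A,C,N,\Theta,\Phi)$ with the following properties, where $H=C+T^2N$.

1. $A=\operatorname{diag}(\alpha)$ for a probability vector $\alpha$, and $C\succ0$ is diagonal with $\operatorname{tr}C\le\frac14$.
2. $N$ is supported on the diagonal and the edges, $N\mathbf 1=0$, and $0\preceq N\preceq2C$.
3. $\Theta\mathbf 1=\mathbf 1$ and $\Theta^\top C\Theta\preceq A/4$.
4. $\Phi^\top H^{-1}\Phi\preceq A/(4\kappa)$.

The method keeps local models $X$ and local gradient estimates $\Gamma$. In each stage it sets $Z=\Theta X$ and approximately solves

$$\min_{X'}\ \underbrace{\sum_m\alpha_mF_m(x'_m)-\langle\Phi\Gamma,X'\rangle+\tfrac12\|X'-Z\|_C^2}_{h(X')}+\frac{T^2}2\|X'\|_N^2 .\tag{3}$$

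The function $h$ is separable across clients. Let $\textsc{Local}(\zeta)$ denote an approximation of $\arg\min_{X'}\{h(X')+\langle\zeta,X'\rangle\}$ obtained without communication.

We call the local computation *$\delta$-accurate* if every local minimizer and every gradient estimate has conditional mean-square error at most $\delta^2$. Each local problem has condition number at most $\kappa$. Hence $K=\widetilde{\mathcal O}(\sqrt\kappa+\sigma^2/(\mu^2\delta^2))$ local steps suffice, where the logarithm involves the initial local gap (Ghadimi & Lan, 2013).

---

**Algorithm 1** Filtered Local ADA

1. **Input:** a design with parameter $T$, and a number of stages $S$.
2. Set $\theta=1/(\sqrt{12}\,T)$, $\beta=\frac{1-\theta}{1+\theta}$ and $J=\lceil7T\ln(8T\sqrt\kappa)\rceil$.
3. **Initialize:** $x_m\approx\arg\min F_m$ and $\Gamma=0$.
4. **for** $s=1,\dots,S$ **do**
5. &emsp;Form $Z=\Theta X$ and $\Phi\Gamma$, which define $h$. Set $\zeta_0=\tilde\zeta_0=0$.
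6. &emsp;**for** $j=0,\dots,J-1$ **do**
7. &emsp;&emsp;$\zeta_{j+1}=\tilde\zeta_j+\frac16\big(N\cdot\textsc{Local}(\tilde\zeta_j)-\tilde\zeta_j/T^2\big)$
8.   $\tilde\zeta_{j+1}=\zeta_{j+1}+\beta(\zeta_{j+1}-\zeta_j)$
9. &emsp;Set $X=\textsc{Local}(\zeta_J)$ and $\Gamma\approx\nabla\mathbf F(X)$.
10. **Output:** $X$.

---

**Comparison with other algorithms.** Lines 7–8 are Local ADA with an added decay term $\tilde\zeta_j/T^2$. The main difference is line 5. An ordinary warm start carries over the whole gradient estimate, which corresponds to $\Phi=A$. We keep only a filtered part. In the gossip version, $\Phi$ discards the low graph frequencies. Errors that the nonlinearity moves into those frequencies would be expensive to correct, and the filter erases them.

### 2.2. Convergence and Optimality

**Theorem 2.5.** *Suppose Assumptions 2.1 and 2.2 hold. Fix a node $o$, $T\ge1$ and $\epsilon>0$. There is a design, depending on $\Sigma$ and the graph, for which Algorithm 1 gives node $o$ a point $\hat x$ with*

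$$\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2}\le\frac9\mu\sqrt{\mathcal E_o(T,32\kappa)}+\epsilon .$$

*It uses*

$$\mathcal O\Big(T\log(2T\kappa)\,\log\Big(2+\frac{\varsigma}{\mu\epsilon}\Big)\Big)\ \text{ rounds and }\ K=\widetilde{\mathcal O}\Big(\sqrt\kappa+\frac{\kappa T^2\sigma^2}{\mu^2\epsilon^2}\Big)\tag{4}$$

*local steps per round. Each message contains $\mathcal O(M)$ vectors.*

**Theorem 2.6.** *Fix the graph, $\Sigma$, $\mu$, $L$, a nonempty set $U\subseteq V$, and integers $T,K\ge1$. Put $T'=2T\sqrt{\ln(M\kappa)}$. Let the dimension $n$ exceed a fixed polynomial in $M,T,K,\kappa$. For every $(T,K)$-algorithm there is a deterministic instance satisfying Assumptions 2.1 and 2.2, with exact values and gradients, on which the following holds with probability at least $1/2$. Every node $o$ with $B(o,T)\subseteq U$ outputs a point $\hat x_o$ with*

$$\|\hat x_o-x^*\|\ge\frac1{250\mu}\sqrt{\mathcal E_U(T',\kappa/2000)} .$$

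Taking $U=B(o,T')$ puts both bounds in terms of the same function.

**Corollary 2.7.** *Let $T_o(\epsilon,k)=\inf\{T\ge1:\mathcal E_o(T,k)\le\mu^2\epsilon^2\}$. With enough local steps, $\widetilde{\mathcal O}(T_o(\epsilon/10,32\kappa))$ rounds give root-mean-square error $\epsilon$ at node $o$. In high dimension, any $(T,K)$-algorithm with $T\ge1$ that guarantees this error under Assumptions 2.1 and 2.2 has*

$$T\ge\frac{T_o(354\,\epsilon,\ \kappa/2000)}{2\sqrt{\ln(M\kappa)}} .$$

### 2.3. Gossip without Knowledge of the Pattern

Let $W$ be a symmetric gossip matrix with $W\mathbf 1=\mathbf 1$ and $-I\preceq W\preceq I$. Let $(\omega_i,w_i)$ be orthonormal eigenpairs of $\Lambda=I-W$. Define

$$\mathcal S(T,k)=\frac1M\sum_{i:\ \omega_i\le k/T^2}\frac{w_i^\top\Sigma w_i}{1+T^2\omega_i}.$$

**Theorem 2.8.** *Suppose Assumptions 2.1 and 2.2 hold. Let $T\ge1$, $\epsilon>0$ and $\ell=\ln(3+24\varsigma/(\mu\epsilon))$. There is a design that communicates only by multiplication by $W$ and depends on $\Sigma$ only through $\varsigma$. With the resources (4), it gives*

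$$\Big(\frac1M\sum_m\mathbb E\|x_m-x^*\|^2\Big)^{1/2}\le\frac6\mu\sqrt{\mathcal S(T,72\ell^2\kappa)}+\epsilon .$$

The sum vanishes for $T\ge9\ell\sqrt{\kappa/p}$, which recovers the worst-case complexity. If $\Sigma$ has no mass below frequency $\omega$, then $\widetilde{\mathcal O}(\sqrt{\kappa/\omega})$ rounds suffice at any accuracy. For instance, if the optimal gradients alternate in sign around an even ring, $\widetilde{\mathcal O}(\sqrt\kappa)$ rounds suffice, however long the ring and however different the Hessians.

**Corollary 2.9.** *Let the graph be vertex- and edge-transitive, let $W$ be its lazy random walk, and let $\Sigma$ be a function of $\Lambda$. Suppose $\kappa\ge32000$. Then Theorem 2.6 holds at all nodes simultaneously with the lower bound*

$$\frac1{750\mu}\sqrt{\mathcal S(T',\kappa/32000)} .$$

The uncorrelated rows of Table 1 are thus upper bounds for randomly assigned clients. Their lower bounds concern the worst instance with that covariance. They do not assert that a random assignment is equally hard.

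## 3. Analysis Framework

Both upper bounds follow from one statement. Let $X^*=\mathbf 1x^{*\top}$ and $G^*=\nabla\mathbf F(X^*)$, restricted to $U$.

**Theorem 3.1.** *Let $\mu=1$. For any design and $\delta$-accurate local computation, the output of Algorithm 1 satisfies*

$$\big(\mathbb E\|X-X^*\|_A^2\big)^{1/2}\le3b+(3/4)^S\varsigma+17T\sqrt\kappa\,\delta,\qquad b=\|(A-\Phi)G\|_{H^{-1}} .$$

The bias $b$ is a linear-algebraic quantity, although the objectives need not be quadratic. Minimizing it over designs leads to (2). The lower bound starts from the dual of (2). For $y=(y_m)_{m\in U}$ with $y_m\in\mathbb R^M$, let

$$|y|_T=\max\Big\{\max_m\|y_m\|,\ T\max_{uv}\|y_u-y_v\|\Big\},$$

where $uv$ ranges over the edges inside $U$.

**Proposition 3.2.** *The objective in (2) is convex in $(\alpha,c)$, and*

$$\mathcal E_U(T,k)=\sup_{0\prec Q\preceq I,\ y}\Big\{\min_{m\in U}\Big(2\langle Q^{1/2}g_m,y_m\rangle-\frac{\|Q^{1/2}g_m\|^2}k\Big)-|y|_T^2\Big\}.\tag{5}$$

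*In particular, $\mathcal E_U(T,k)$ is nonincreasing in $T$ and $U$, and it vanishes for $k\le1$.*

### 3.1. Proof Sketches for Theorems 3.1 and 2.6

**Proof sketch for Theorem 3.1.** We compare the optimality condition of (3) with the point $X^*$. Strong convexity and cocoercivity bound the new model error and the new gradient error by one residual. That residual is at most $b$ plus the previous error, by conditions 3 and 4. The dual of (3) has condition number $\mathcal O(T^2)$, regardless of $\kappa$ and the spectral gap. A stage therefore takes $\widetilde{\mathcal O}(T)$ rounds. Appendix B gives the details.

**Proof sketch for Theorem 2.6.** We regard vectors as random variables. The minimizer is a constant, and the gradient of client $m$ at the minimizer is $\langle Q^{1/2}g_m,\xi\rangle$ for a Gaussian vector $\xi$. Each outcome is a coordinate, which node $m$ cannot discover before a time $a_m$ that is affine in $\langle y_m,\xi\rangle$.

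The Lipschitz bound on $y$ makes these times consistent with the speed of communication. The first term in (5) says that the hidden part of each client's gradient correlates positively with the hidden part of $x^*$. This is what allows a convex function to conceal that gradient. Appendix C gives the details.

### 3.2. Heterogeneity as a Transport Cost

Put

$$\tau=\min_\alpha\max_{|y|_T\le1}\sum_m\alpha_m\langle g_m,y_m\rangle .$$

The inner maximum is a Kantorovich–Rubinstein norm. It is the least cost of eliminating the vector masses $\alpha_mg_m$ when moving a unit across an edge costs $1/T$ and discarding a unit costs $1$.

**Proposition 3.3.** $\ \tau^2-\varsigma^2/k\le\mathcal E_U(T,k)\le\tau^2$.

For sufficiently ill-conditioned problems, the minimax error is therefore governed by the transport cost of the best coalition.

## 4. Conclusion

The convex program (2) determines the communication cost of heterogeneity on every network, up to logarithmic factors in the rounds and constants in $\kappa$ and the error. An accelerated dual method with a filtered restart attains it.

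The characterization concerns distance to the optimum. Smoothness converts the upper bounds to function values, but we do not claim that those are tight. We have not optimized the number of stochastic local steps. On networks without symmetry, the optimal design uses $\Sigma$, and the cost of not knowing it remains open.

## A. Proofs for Preliminaries

**Proof of Proposition 3.2.** For symmetric $Y$ we have $\operatorname{tr}[Y]_+=\sup_{0\prec Q\preceq I}\operatorname{tr}(QY)$. For $Q\succ0$, maximizing a concave quadratic gives

$$\operatorname{tr}(QG^\top AH_c^{-1}AG)=\max_\psi\big\{2\langle AG,\psi\rangle-\operatorname{tr}(Q^{-1}\psi^\top H_c\psi)\big\}.$$

So the objective in (2) equals $v(\alpha,c)=\sup_{\psi,Q}\mathcal L$, where

$$\mathcal L=\sum_m\alpha_m\Big(2\langle g_m,\psi_m\rangle-\frac{g_m^\top Qg_m}k\Big)-\sum_mc_m\|\psi_m\|_{Q^{-1}}^2-T^2\sum_{uv}c_{uv}\|\psi_u-\psi_v\|_{Q^{-1}}^2 .$$

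The function $\mathcal L$ is affine in $(\alpha,c)$, so $v$ is convex. It is continuous and jointly concave in $(\psi,Q)$, because $z^\top Q^{-1}z$ is jointly convex.

Allowing zero entries in $c$ does not lower the infimum of $v$. Indeed, $v$ is finite for positive $c$, and convexity bounds its limit along a segment toward a boundary point by its value there. Sion's minimax theorem now applies on the compact product of simplices. Minimizing $\mathcal L$ over $(\alpha,c)$ and substituting $y_m=Q^{-1/2}\psi_m$ gives (5).

Monotonicity is immediate from (5). For $k\le1$, use $2\langle h,y\rangle\le\|h\|^2+\|y\|^2$. ∎

**Proof of Proposition 3.3.** First delete the term $A/k$ from (2). The remaining matrix is positive semidefinite, so we may fix $Q=I$ in the argument above. The value becomes $\sup_y\{2\min_m\langle g_m,y_m\rangle-|y|_T^2\}$. Optimizing the scale of $y$ and applying the minimax theorem shows that this equals $\tau^2$.

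The deleted matrix $G^\top AG/k$ is positive semidefinite and has trace at most $\varsigma^2/k$. Both inequalities follow. ∎

## B. Proofs for Filtered Local ADA

Throughout, $\mu=1$. We use Theorem 3.2 of Yang et al. (2026) at its largest momentum. It is a one-step inequality and involves only the gradient error at that step.

**Lemma B.1 (Yang et al., 2026).** *Let $f$ be $\nu$-strongly convex and $L_f$-smooth, with minimizer $\hat\lambda$. Run accelerated gradient descent with stepsize $1/(2L_f)$ and momentum $\frac{1-\theta}{1+\theta}$, where $\theta=\sqrt{\nu/(4L_f)}$. Suppose the gradient error at step $j$ has norm $\delta_j$. There is an auxiliary sequence $u_j$, with $u_0=\lambda_0$, such that $P_j=f(\lambda_j)-f(\hat\lambda)+\frac\nu4\|u_j-\hat\lambda\|^2$ satisfies*

$$P_{j+1}\le(1-\theta)P_j+\Big(\frac1{4L_f}+\frac{2\theta}\nu\Big)\delta_j^2 .$$

**Proof of Theorem 3.1.** At the start of a stage, define

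$$e=\max\Big\{(\mathbb E\|X-X^*\|_A^2)^{1/2},\ \kappa^{-1/2}(\mathbb E\|\Gamma-G^*\|_A^2)^{1/2}\Big\}.$$

*Part I: the exact stage.* Let $\hat X$ solve (3). Put $E=\hat X-X^*$ and $\Delta=\nabla\mathbf F(\hat X)-G^*$. Since $NX^*=0$ and $\Theta X^*=X^*$, the optimality condition reads

$$A\Delta+HE=(\Phi-A)G^*+\Phi(\Gamma-G^*)+C\Theta(X-X^*).\tag{6}$$

Let $r$ be the $H^{-1}$-norm of the right side. In root mean square, its three terms are bounded as follows:

- The first is at most $b$, by Assumption 2.2.
- The second is at most $e/2$, by condition 4.
- The third is at most $e/2$, by condition 3 and $CH^{-1}C\preceq C$.

Thus

$$(\mathbb Er^2)^{1/2}\le b+e.\tag{7}$$

Pairing (6) with $E$ gives $\langle A\Delta,E\rangle+\|E\|_H^2\le r\|E\|_H$. Strong convexity and cocoercivity give $\langle A\Delta,E\rangle\ge\max\{\|E\|_A^2,\|\Delta\|_A^2/\kappa\}$. Therefore

$$\|E\|_H\le r,\qquad\max\{\|E\|_A,\ \|\Delta\|_A/\sqrt\kappa\}\le r/2.\tag{8}$$

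*Part II: the dual loop.* Let $B=N^{1/2}$. The dual function of (3) is

$$\Psi(\lambda)=\min_{X'}\{h(X')+\langle\lambda,BX'\rangle\}-\frac{\|\lambda\|^2}{2T^2}.$$

Denote the inner minimizer by $X(\lambda)$. The function $h$ is 1-strongly convex in $\|\cdot\|_{A+C}$, and $N\preceq2C$. Hence $-\Psi$ is 3-smooth and $T^{-2}$-strongly convex. Its minimizer is $\hat\lambda=T^2B\hat X$, and (8) gives

$$\|\hat\lambda\|^2=T^4\|E\|_N^2\le T^2r^2.$$

With $\zeta=B\lambda$, lines 7–8 are the method of Lemma B.1 applied to $-\Psi$ from $\lambda_0=0$. Condition on the start of the stage. Then $P_0\le(\frac32+\frac14)\|\hat\lambda\|^2\le2T^2r^2$, and $\mathbb E\delta_j^2\le2(\operatorname{tr}C)\delta^2\le\delta^2/2$. Summing the recursion gives

$$\mathbb E[\Psi(\hat\lambda)-\Psi(\lambda_J)]\le2T^2\big((1-\theta)^Jr^2+\delta^2\big).$$

By strong convexity of $h$,

$$\Psi(\lambda)+\tfrac12\|X(\lambda)-\hat X\|_A^2\le h(\hat X)+\langle\lambda,B\hat X\rangle-\frac{\|\lambda\|^2}{2T^2}\le\Psi(\hat\lambda).$$

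Our choice of $J$ ensures $(1-\theta)^{J/2}\le1/(8T\sqrt\kappa)$. Including the error of the last local solve, the new iterate $X^+$ satisfies

$$(\mathbb E\|X^+-\hat X\|_A^2)^{1/2}\le\frac{(\mathbb Er^2)^{1/2}}{4\sqrt\kappa}+3T\delta .\tag{9}$$

*Part III: the recursion.* Gradients are $\kappa$-Lipschitz, and estimating them adds an error $\delta$. Combining (7), (8) and (9),

$$e^+\le\tfrac34(b+e)+4T\sqrt\kappa\,\delta .$$

The minimizer of $F_m$ lies within $\|\nabla F_m(x^*)\|$ of $x^*$. So initially $e\le\varsigma+\delta$. Unrolling the recursion proves the theorem. ∎

In the next two proofs, take $S=\lceil4\ln(2+4\varsigma/\epsilon)\rceil$ and $\delta=\epsilon/(68T\sqrt\kappa)$. Theorem 3.1 then bounds the error by $3b+\epsilon/2$. This value of $\delta$ gives the number of local steps in (4).

**Proof of Theorem 2.5.** Let $U=B(o,T)$ and $k=32\kappa$. Choose feasible $(\alpha,c)$ in (2), and put

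$$P=H_c^{-1/2}AG,\qquad P'=A^{1/2}G/\sqrt k,\qquad D=[P^\top P-P'^\top P']_+ .$$

Every vector $w$ satisfies $\|Pw\|^2\le\|P'w\|^2+\|D^{1/2}w\|^2$. So the map $(P'w,D^{1/2}w)\mapsto Pw$ is a well-defined linear contraction, as in Douglas (1966). Extending it by zero on the orthogonal complement gives

$$P=K_1P'+K_2D^{1/2},\qquad\|K_1\|_{\rm op},\|K_2\|_{\rm op}\le1.$$

Define

$$N=\frac18\sum_{uv}c_{uv}(e_u-e_v)(e_u-e_v)^\top,\qquad C_{mm}=\frac18\Big(c_m+\sum_vc_{mv}\Big),$$

$$\Theta=\mathbf 1\alpha^\top,\qquad\Phi=H_c^{1/2}K_1A^{1/2}/\sqrt k .$$

Conditions 1 and 2 hold because $c$ has total mass one and a weighted Laplacian is at most twice its degree matrix. Condition 3 follows from $\alpha\alpha^\top\preceq A$. Since $H\succeq H_c/8$, we have $\Phi^\top H^{-1}\Phi\preceq8A/k$, which is condition 4. Finally,

$$b^2\le8\|P-K_1P'\|_F^2\le8\operatorname{tr}D.$$

Choose $(\alpha,c)$ close enough to optimal that $3b\le9\sqrt{\mathcal E_o(T,k)}+\epsilon/2$. Node $o$ returns $\hat x=\sum_m\alpha_mx_m$, and Jensen's inequality gives the error bound.

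To execute line 5, gather $X$ and $\Gamma$ at $o$ and send back the results. This takes at most $2T$ rounds, with $\mathcal O(M)$ vectors per message. The total is at most $S(J+2T)+T$ rounds. ∎

**Proof of Theorem 2.8.** Let $\omega_0=72\ell^2\kappa/T^2$. If $\omega_0\ge2$, set $\Pi\equiv1$. Otherwise let $q=\lfloor T/(6\sqrt\kappa)\rfloor$, which is then at least $T/(12\sqrt\kappa)$. With $\mathsf T_q$ the Chebyshev polynomial of degree $q$, set

$$\Pi(\omega)=\mathsf T_q\Big(\frac{2+\omega_0-2\omega}{2-\omega_0}\Big)\Big/\mathsf T_q\Big(\frac{2+\omega_0}{2-\omega_0}\Big).$$

Then $\Pi(0)=1$ and $|\Pi|\le1$ on $[0,2]$. On $[\omega_0,2]$ we have $|\Pi|\le2e^{-q\sqrt{2\omega_0}}\le2e^{-\ell}$. Markov's polynomial inequality gives $|1-\Pi(\omega)|\le\min\{2,q^2\omega\}$. In both cases it follows that

$$(1-\Pi(\omega))^2\le\frac{T^2\omega}{16\kappa}\qquad(0\le\omega\le2).\tag{10}$$

On $U=V$, take

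$$A=\frac IM,\qquad C=\frac I{4M},\qquad N=\frac\Lambda{4M},\qquad\Theta=I,\qquad\Phi=\frac{I-\Pi(\Lambda)}M.$$

Conditions 1–3 are immediate, and (10) gives condition 4. Since $\operatorname{tr}\Sigma\le M\varsigma^2$,

$$b^2=\frac4M\sum_i\frac{\Pi(\omega_i)^2\,w_i^\top\Sigma w_i}{1+T^2\omega_i}\le4\,\mathcal S(T,72\ell^2\kappa)+16e^{-2\ell}\varsigma^2 .$$

Hence $3b\le6\sqrt{\mathcal S(T,72\ell^2\kappa)}+\epsilon/2$. Each stage uses at most $J+T$ multiplications by $W$. ∎

## C. Proof of the Lower Bound

We prove Theorem 2.6. Let $\mu=1$, $k=\kappa/2000$ and $\mathcal E=\mathcal E_U(T',k)$. We may assume $\mathcal E>0$. Proposition 3.2 then implies $k>1$.

**Part I: a dual certificate.** Choose $(Q,y)$ with value at least $\mathcal E/2$ in (5). Put $h_m=Q^{1/2}g_m$ for all $m\in V$, and let $R^2=|y|_{T'}^2+\mathcal E/2$. Then

$$\sum_{m\in V}h_m=0,\qquad(\langle h_u,h_v\rangle)_{u,v}\preceq\Sigma.\tag{11}$$

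For nodes and edges inside $U$,

$$\|y_m\|\le R,\qquad\|y_u-y_v\|\le R/T',\qquad2\langle h_m,y_m\rangle\ge R^2+\|h_m\|^2/k.\tag{12}$$

These inequalities imply $\langle h_m,y_m\rangle\ge R\|h_m\|/\sqrt k$ and $\|h_m\|\le2kR$.

**Part II: arrival times.** Let $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^M$ be independent standard Gaussians. For $m\in U$, set

$$a_m=T\big(\xi_0+\langle y_m,\xi\rangle/R\big).$$

The variance of $a_m$ lies in $[T^2,2T^2]$. Its density $\varphi_m$ is therefore at least $e^{-1/2}/(2\sqrt\pi\,T)\ge1/(6T)$ on $[0,T]$. Regressing $\langle h_m,\xi\rangle$ on $a_m$ gives, for $t\in[0,T]$,

$$\mathbb E\big[\langle h_m,\xi\rangle\mathbb 1\{a_m>t\}\big]=\frac{T\langle h_m,y_m\rangle}R\,\varphi_m(t)\ge\frac{\langle h_m,y_m\rangle}{6R}.$$

Consider the event that $|a_u-a_v|>1$ for some edge inside $U$. Its probability is at most

$$M^2e^{-T'^2/(2T^2)}=\kappa^{-2}\le\frac1{144k}.$$

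On this event, redefine all $a_m$ to be $+\infty$. By Cauchy–Schwarz, this changes the expectation above by at most $\|h_m\|/(12\sqrt k)\le\langle h_m,y_m\rangle/(12R)$.

Now $a_u\le a_v+1$ holds surely for all adjacent $u,v\in U$. By (12), for $m\in U$ and $t=0,\dots,T$,

$$\mathbb E\big[\langle h_m,\xi\rangle\mathbb 1\{a_m>t\}\big]\ge\frac{R^2+\|h_m\|^2/k}{24R},\qquad\Pr(a_m>T)\ge0.15.\tag{13}$$

By Carathéodory's theorem, we can replace the law of $(\xi_0,\xi)$ by one with $n_0=\mathcal O(M^2+MT)$ atoms that preserves $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top=I$ and the quantities in (13). Identify the resulting space $L^2$ with $\mathbb R^{n_0}$, with one orthonormal coordinate per atom. Multiplication by $\mathbb 1\{a_m\le t\}$ is then a coordinate projection, which we denote by $P_{m,t}$.

**Part III: the functions.** Let $\rho=R/48$, and let $x^\circ\in\mathbb R^{n_0}$ be the constant random variable $\rho$. For $m\in V$, let $s_m=\langle h_m,\xi\rangle-\rho$. For $m\in U$, set

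$$v_{m,t}=P_{m,t}s_m\quad(0\le t\le T),\qquad v_{m,T+1}=s_m .$$

For $m\in U$ we have $\|s_m\|^2=\|h_m\|^2+\rho^2\le\kappa^2\rho^2$. By (13), for $t\le T$,

$$\langle s_m-v_{m,t},x^\circ\rangle\ge\rho\,\frac{R^2+\|h_m\|^2/k}{24R}-\rho^2=\rho^2+\frac{\|h_m\|^2}{1152k}.\tag{14}$$

Embed $\mathbb R^{n_0}$ in $\mathbb R^n$ by a uniformly random linear isometry $O$. Put $\gamma=\rho^2/(2(T+1))$. For $m\in U$, define

$$q_m(z)=\max\Big\{\max_{0\le t\le T+1}\big(\langle Ov_{m,t},z\rangle-\gamma t\big),\ \ 2\kappa\rho\|z\|-10\kappa\rho^2\Big\},$$

$$F_m(x)=\tfrac12\|x\|^2+\min_z\Big\{q_m(z)+\frac{\kappa-1}2\|x-z\|^2\Big\}.\tag{15}$$

For $m\notin U$, define $F_m(x)=\frac12\|x\|^2+\langle Os_m,x\rangle$. All these functions are 1-strongly convex and $\kappa$-smooth.

We claim that $\nabla F_m(Ox^\circ)=O(x^\circ+s_m)$ for every $m$. This is clear for $m\notin U$. For $m\in U$, let

$$z^\circ=O\big(x^\circ-s_m/(\kappa-1)\big),$$

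so that $\|z^\circ\|\le3\rho$. By (14), the affine piece $T+1$ exceeds each earlier affine piece at $z^\circ$ by at least

$$\rho^2+\frac{\|h_m\|^2}{1152k}-\frac{\|h_m\|^2+\rho^2}{\kappa-1}-\frac{\rho^2}2\ \ge\ 0.$$

Its value at $z^\circ$ is at least $-4\kappa\rho^2$, while the norm piece is at most $-4\kappa\rho^2$. Thus $Os_m\in\partial q_m(z^\circ)$. It follows that $z^\circ$ attains the minimum in (15) at $x=Ox^\circ$, which proves the claim.

Now $x^\circ+s_m=\langle h_m,\xi\rangle$. By (11), the gradients at $Ox^\circ$ sum to zero and their Gram matrix is at most $\Sigma$. So $x^*=Ox^\circ$, and Assumption 2.2 holds for every $O$.

**Part IV: what a node can learn.** Fix the algorithm's random seed. Call a pair $(m,t)$ *shielded* if $B(m,t)\subseteq U$. Consider a modified execution in which, at each shielded pair $(m,t)$, queries are answered using (15) with the affine pieces of index greater than $t$ deleted.

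In this execution, the state of node $m$ at a shielded pair $(m,t)$ depends only on answers at pairs $(m',t')$ with $\operatorname{dist}(m,m')\le t-t'$. Those pairs are shielded too. A shortest path from $m$ to $m'$ stays inside $U$, so

$$\{a_{m'}\le t'\}\subseteq\{a_m\le t\}.$$

By induction, the state depends only on the columns of $O$ indexed by $\{a_m\le t\}$. Call these the *known* columns. Given them, any fixed combination of the other columns is uniform on a sphere in a subspace of dimension at least $n-n_0$.

Take a query at a shielded pair $(m,t)$, and let $z$ attain the modified minimum in (15). The point $z$ depends only on the known columns. If no deleted piece exceeds the modified maximum at $z$, then $z$ also attains the true minimum. In that case the true and modified values and gradients agree. There are two cases.

- If $\|z\|\ge10\rho$, the norm piece is at least $\kappa\rho\|z\|$ and dominates every affine piece.
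- If $\|z\|<10\rho$, a piece $j>t$ can exceed piece $t$ only when $\langle O(v_{m,j}-v_{m,t}),z\rangle>\gamma$. The vector $v_{m,j}-v_{m,t}$ has norm at most $\kappa\rho$ and is supported on unknown columns. By Chebyshev's inequality, this event has probability at most $400\kappa^2(T+1)^2/(n-n_0)$.

There are at most $MK(T+1)^2$ combinations of a query and a deleted piece. Outside the union of these events, the true and modified executions coincide.

**Part V: the error.** Let $(o,T)$ be shielded, and consider the modified execution. Put

$$w=O(I-P_{o,T})x^\circ,\qquad u=\hat x_o-OP_{o,T}x^\circ,$$

so that $\hat x_o-x^*=u-w$. The vector $u$ depends only on the known columns. Hence $|\langle u,w\rangle|\le\frac12\|u\|\|w\|$, except with probability $4/(n-n_0)$. In that case, (13) gives

$$\|\hat x_o-x^*\|^2\ge\tfrac34\|w\|^2\ge\tfrac34(0.15)\rho^2\ge\frac{\rho^2}9\ge\frac{\mathcal E}{2\cdot144^2}.$$

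Take $n-n_0\ge1000MK\kappa^2(T+1)^4$. Then all the exceptional events in Parts IV and V together have probability at most $1/2$. This holds for every seed. By averaging, some fixed $O$ makes the conclusion hold with probability at least $1/2$ over the seed. ∎

## D. Proofs for Symmetric Networks

**Proof of Corollary 2.9.** Take $U=V$ and $k=\kappa/2000$. The objective in (2) is convex and invariant under graph automorphisms. Averaging over the automorphism group lets us take $\alpha$ uniform and $c$ constant on nodes and constant on edges.

If the degree is $\mathsf d$, then $c_m\le1/M$ and $c_{uv}\le2/(M\mathsf d)$. The unweighted Laplacian equals $2\mathsf d\Lambda$. With parameter $T'$, this gives $H_c\preceq(I+4T'^2\Lambda)/M$. Since $\Sigma$ is a function of $\Lambda$,

$$\mathcal E_V(T',k)\ge\frac1M\sum_iw_i^\top\Sigma w_i\,\Big[\frac1{1+4T'^2\omega_i}-\frac1k\Big]_+\ge\frac18\,\mathcal S(T',k/16).$$

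The last step uses $1+4T'^2\omega_i\le k/2$ whenever $\omega_i\le k/(16T'^2)$. Now apply Theorem 2.6. ∎

**Derivation of Table 1.** Suppose $\Sigma$ is a multiple of the projection onto the eigenspace of $\omega$. Then $\mathcal S(T,k)=\varsigma^2/(1+T^2\omega)$ for $T\le\sqrt{k/\omega}$, and it is zero afterwards. This gives the first two rows.

On the $d$-dimensional torus, the eigenvalues are comparable to $|j|^2/M^{2/d}$, where $j$ ranges over the integer points of a centered box of side $M^{1/d}$. For uncorrelated heterogeneity, $w_i^\top\Sigma w_i\asymp\varsigma^2$ at every nonzero frequency. Let $k\ge1$. The sum $\mathcal S(T,k)$ vanishes once $T$ exceeds a constant multiple of $M^{1/d}\sqrt k$. Until it vanishes, summing over $j$ gives

$$\frac{\mathcal S(T,k)}{\varsigma^2}\asymp\begin{cases}\min\{T^{-1},\,MT^{-2}\},&d=1,\\[2pt] T^{-2}\ \text{ up to a factor }\log M,&d=2,\\[2pt] T^{-2}\min\{1,k/T^2\}^{d/2-1},&d\ge3.\end{cases}$$

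Solving $\mathcal S\lesssim\eta^2\varsigma^2$ for $T$ and applying Theorem 2.8 and Corollary 2.9 gives the remaining rows. ∎
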